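# The limits of analytical solutions to an investment problem with shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For isoelastic profits and jump-diffusion demand and cost, Nunes and Pimentel express the optimal investment threshold through one root of a characteristic equation. We determine how far such formulas extend when the Mellin transforms of the jump factors are meromorphic in the plane. Let $d_+$ and $d_-$ be the degrees of the transforms of the upward and downward jumps of the profit-to-cost ratio, with degree $\infty$ for a non-rational transform. A meromorphic formula valid on an open set of demand drifts and discount rates needs exactly $1+\min(d_+,d_-)$ roots.

Our main result concerns $d_+=d_-=\infty$, which includes bounded jumps in both directions and lognormal jumps. For almost every demand drift and discount rate, the threshold then satisfies no algebraic differential equation in the discount rate, or in any one drift, volatility or jump intensity. Finally, for deterministic shocks of the same sign in demand and cost, the threshold is nowhere analytic in the elasticity or in either jump size.

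## 1 Introduction

A firm that may delay an irreversible investment holds a real option, and its policy is summarized by a threshold: the level of profitability at which waiting should end. When revenue and cost are geometric Brownian motions, the threshold is a rational function of one root of a quadratic equation [2, Chapter 6.5].

Nunes and Pimentel [16] carry this formula over to a demand $X$ and a cost $I$ that are both subject to shocks, with profit proportional to $X^\theta$. The quadratic becomes a transcendental equation, but one root still suffices, provided that the ratio $X^\theta/I$ cannot jump upward. A single upward jump size is studied in [17]. In many applications, however, the ratio jumps both ways. This happens as soon as demand and cost can each fall abruptly.

In this paper we prove three lower bounds on the complexity of the threshold, assuming that the jump factors have meromorphic Mellin transforms.

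- Theorem 1 gives the exact number of roots that a meromorphic formula needs on an open set of demand drifts and discount rates. This number is finite only if the jumps in one direction have a rational transform.
- Theorem 2 treats the remaining case. For almost every demand drift and discount rate, the threshold satisfies no algebraic differential equation in any of seven parameters. This excludes every finite combination of elementary functions, indefinite integrals and nonsingular implicit equations.
- Theorem 3 treats the deterministic jumps used for the comparative statics in [16]. If the two shocks have the same sign, the threshold has a dense set of singularities in the elasticity and in each jump size.

The threshold is known to be a value of a Wiener–Hopf factor [1, 14], also for homogeneous two-dimensional payoffs [4]. Lewis and Mordecki [12] write this factor as a finite product when the upward jumps have a rational transform. Kuznetsov, Kyprianou and Pardo [10] and Kuznetsov and Peng [11] obtain infinite products for certain meromorphic exponents and for bounded upward jumps. That no closed form exists in general is commonly asserted, for instance in [11]. We know of no earlier proof of differential transcendence, even for Merton's model [13].

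Related impossibility results exist for other objects. Gerhold [7] shows that implied volatility is not D-finite, a property defined by linear differential equations. Linear equations would be too weak a test here, since the formula of [16] already contains an inverse function. Nonlinear equations have been excluded for walks and reflected Brownian motion in a quadrant, by difference Galois theory [3, 6]. Dense non-smoothness in the state variable is known for discrete-time value functions [5].

Our obstruction is monodromy, in the spirit of [9]. We continue the threshold to complex drifts and discount rates, and exchange two chosen roots. The exchange adapts Harris's proof of the uniform position principle [8]. To control infinitely many roots we adapt the length–area proof of Gross's star theorem [15].

Section 2 sets out the model and two notions of analytical solution. Section 3 constructs the exchange and counts the roots. Section 4 studies the dependence on each parameter, and Section 5 concludes. Two auxiliary proofs are given in Section 6.

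## 2 The model

### 2.1 The dynamics of demand and cost

As in [16], the demand is

$$X_t=x\exp\Big[\Big(\mu_X-\tfrac{\sigma_X^2}{2}-\lambda_Xm_X\Big)t+\sigma_XW^X_t\Big]\prod_{k=1}^{N^X_t}(1+U^X_k).$$

Here $W^X$ is a Brownian motion and $N^X$ is a Poisson process of rate $\lambda_X\ge0$. The $U_k^X$ are copies of a variable $U^X>-1$ that has finite mean $m_X$ and is not almost surely zero. The cost $I$ has the same form, with index $I$ and $I_0=i$. All these ingredients are independent. We take $\sigma_X>0$, $\sigma_I\ge0$ and an elasticity $\theta>0$.

**Assumption 1.** For some $\xi_0>1$, the functions $\mathbb E(1+U^X)^{\theta z}$ and $\mathbb E(1+U^I)^{1-z}$ are finite for $0\le z\le\xi_0$. Both extend meromorphically to $\mathbb C$.

This assumption is in force throughout. It holds whenever the jump factors have moments of all real orders. It also holds for double exponential or phase-type logarithmic jumps with the required moments.

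### 2.2 The valuation model

Put

$$\psi_X(z)=\tfrac{\sigma_X^2}{2}z(z-1)+\mu_Xz+\lambda_X\big(\mathbb E(1+U^X)^z-1-m_Xz\big),$$

and define $\psi_I$ likewise. With discount rate $\rho$, the characteristic equation is $j(z)=0$, where

$$j(z)=\psi_X(\theta z)+\psi_I(1-z)-\rho. \tag{1}$$

The parameters are *admissible* if $\delta:=-j(0)=\rho-\mu_I$ and $h:=-j(1)$ are positive.

Investment raises the profit from $\kappa_0X^\theta$ to $\kappa_1X^\theta$ after a lag $n\geq 0$. By [16, Proposition 1], the option is worth

$$V(x,i)=\sup_\tau\mathbb E\big[e^{-\rho\tau}(KX_\tau^\theta-I_\tau);\ \tau<\infty\big],\qquad K=(\kappa_1-\kappa_0)\frac{e^{-hn}}h. \tag{2}$$

**Remark 1.** The function $j$ printed in the 2015 preprint [16] exceeds (1) by $\sigma_I^2z$. Formula (1) is the one that the generator in that paper yields. With it, the condition $h>\sigma_I^2$ imposed there becomes $h>0$.

To separate the two directions of the jumps of $Q=X^\theta/I$, define a finite measure by

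$$\nu(\cdot)=\lambda_X\mathbb P\big(\theta\log(1+U^X)\in\cdot\big)+\lambda_I\mathbb E\big[1+U^I;\ -\log(1+U^I)\in\cdot\big],$$

and let $J_\pm(z)=\int_{\pm x>0}e^{zx}\nu(dx)$. The function $J_+$ is bounded on $\Re z\le\xi_0$, and $J_-$ is bounded on $\Re z\ge0$. Their sum extends meromorphically to $\mathbb C$, and hence so does each of them.

Let $d_\pm$ be the degree of $J_\pm$ if it is rational, and $\infty$ otherwise. Since $J_\pm(z)\to0$ as $z\to\mp\infty$, a finite $d_\pm$ is the number of poles. In particular, $d_+=0$ means that $Q$ has no upward jumps, while a nonzero entire $J_+$ has $d_+=\infty$.

With $\sigma^2=\theta^2\sigma_X^2+\sigma_I^2$, we can write

$$j(z)=j_p(z)=f(z)+uz+v,\qquad f(z)=\tfrac{\sigma^2}2z^2+J_+(z)+J_-(z),\qquad p=(u,v).$$

When the other parameters are fixed, $u-\theta\mu_X$ and $v+\rho$ are constants. We therefore identify $(\mu_X,\rho)$ with $p$. On closed substrips of $0<\Re z<\xi_0$,

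$$j_p(z)=\tfrac{\sigma^2}2z^2+O(|z|),\qquad j_p'(z)=O(|z|), \tag{3}$$

locally uniformly in $p\in\mathbb C^2$. For real $p$ we also have $\Re j_p(z)\le j_p(\Re z)$ there.

### 2.3 Two notions of analytical solution

Fix all parameters except $p$. A *formula with $k$ roots* for a function $q(p)$ is an identity

$$q(p)=\frac{F_1(p,r_1(p),\dots,r_k(p))}{F_0(p,r_1(p),\dots,r_k(p))}$$

on a nonempty connected open set of admissible $p$. The $r_l$ are analytic branches of real or complex roots of $j_p$, the functions $F_0,F_1$ are entire, and the denominator is not identically zero. We allow $F_0$ and $F_1$ to depend arbitrarily on the fixed parameters and on the jump laws.

An analytic function $q(y)$ of one variable is *differentially algebraic* if $P(y,q,q',\dots,q^{(N)})=0$ for some nonzero polynomial $P$. Equivalently, $q$ and its derivatives generate a field of finite transcendence degree over $\mathbb C$.

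This class contains the elementary functions and the normal distribution function. It is closed under arithmetic, composition, inversion and indefinite integration (see [18]). It also contains the solutions of finite nonsingular systems of equations built from its members, since Cramer's rule keeps their derivatives in a field of finite transcendence degree. The usual value-matching and smooth-pasting systems are of this kind.

## 3 The optimal stopping time problem

We start from a known representation of the threshold, derived in Section 6.1. Let

$$w(z)=\log\frac z{z-1},\qquad z\notin[0,1],$$

with the branch that is $O(1/|z|)$ at infinity. We write $\int_{(\xi)}$ for the upward integral along $\Re z=\xi$.

**Proposition 1.** For admissible parameters, it is optimal to invest as soon as $Q_t\ge q^\star=\Phi/K$. For any $\xi\in(1,\xi_0)$ with $j(\xi)<0$, the constant $\Phi$ is given by

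$$\log\Phi=-\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{\log(-j(z))}{z(z-1)}\,dz=-\frac1{2\pi\mathrm i}\int_{(\xi)}w(z)\frac{j'(z)}{j(z)}\,dz. \tag{4}$$

### 3.1 Reducing to finitely many roots

The next result is the factorization of [12] in the present setting. Roots and poles are counted with multiplicity.

**Proposition 2.** Let $\xi$ be as in Proposition 1. If $d_+<\infty$, then $j$ has $d_++1$ roots $r$ and $d_+$ poles $\eta$ in $\Re z>\xi$, and

$$\Phi=\prod_r\frac r{r-1}\prod_\eta\frac{\eta-1}\eta. \tag{5}$$

If $d_-<\infty$, then $j$ has $d_-+1$ roots $r$ and $d_-$ poles $\eta$ in $\Re z<\xi$, and

$$\Phi=\frac\delta h\prod_r\frac{r-1}r\prod_\eta\frac\eta{\eta-1}. \tag{6}$$

*Proof.* In each case (3) holds for large $z$ in the whole half-plane concerned. On the line, $-j$ has positive real part and its argument tends to $0$ at both ends. Along a large semicircle the argument gains $2\pi+o(1)$. The roots therefore outnumber the poles by one.

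On the semicircle, $wj'/j=O(|z|^{-2})$. Closing the contour in (4) to the right gives (5).

Closing it to the left also encloses the segment $[0,1]$, where $j<0$ by convexity. Integration by parts around this segment gives

$$\frac1{2\pi\mathrm i}\oint w\frac{j'}j\,dz=\frac1{2\pi\mathrm i}\oint\frac{\log(-j)}{z(z-1)}\,dz=\log\frac h\delta,$$

and (6) follows. ∎

For $d_+=0$, formula (5) is the threshold $q^\star=r_0/(K(r_0-1))$ of [16], where $r_0$ is the positive root.

### 3.2 Exchanging two roots

We now let $p$ range over $\mathbb C^2$. Write $R(p)$ for the set of roots of $j_p$, and $R_\xi(p)$ for those with real part greater than $\xi$.

For use in Section 4 we carry one more variable. Fix a meromorphic function $\omega\not\equiv0$ with no poles in $1<\Re z<\xi_0$, such that $\omega=O(|z|^2)$ and $\omega'=O(|z|)$ on closed substrips. We perturb $j_p$ to $j_p+\varepsilon\omega$. A *germ at $p$* means a germ in the variables $(p,\varepsilon)$ at $(p,0)$, and all paths lie in $\varepsilon=0$. For Theorem 1 one may take $\omega=1$.

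Let $\mathcal Z$ consist of $0$, $1$ and the zeros and poles of $\omega$. Call $p$ *regular* if all roots of $j_p$ are simple and lie outside $\mathcal Z$. Each root then defines a holomorphic germ.

A point $c$ is a multiple root of $j_p$ exactly when $p$ equals

$$\Gamma(c)=\big(-f'(c),\ cf'(c)-f(c)\big).$$

The non-regular points thus form the union of the curve $\Gamma$ and countably many complex lines.

The main difficulty is that a root may escape to infinity while $p$ stays bounded. Call a segment $p(s)$, $0\le s\le1$, *good* if:

- $p(s)$ is regular for $s<1$;
- every continuous function $r(s)\in R(p(s))$, defined on a subinterval of $[0,1)$, is bounded.

The following lemma is proved in Section 6.2.

**Lemma 1.**

(i) The segment from $p$ to $p'$ is good for almost every $(p,p')\in\mathbb C^2\times\mathbb C^2$.

(ii) If $\gamma$ is holomorphic on an open set $O\subset\mathbb C$, the segment from $p$ to $(u',\gamma(u'))$ is good for almost every $(p,u')\in\mathbb C^2\times O$.

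Next we describe the branches of $\Phi$. If $1<\xi<\xi_0$ and no root lies on $\Re z=\xi$, let $\Phi_\xi$ be the exponential of the last expression in (4), formed with $j_p+\varepsilon\omega$. By (3), this is a holomorphic germ, and only finitely many roots lie between two such lines. The residue theorem gives

$$\Phi_\xi=\Phi_{\xi'}\prod_{\xi<\Re r<\xi'}\frac r{r-1}\qquad(\xi<\xi'). \tag{7}$$

At a regular $p$, a *cut* is a set $T\subset R(p)$ that differs from $R_\xi(p)$ in finitely many elements. Define the nonvanishing germ

$$\Phi_T=\Phi_\xi\prod_{r\in T\setminus R_\xi}\frac r{r-1}\prod_{r\in R_\xi\setminus T}\frac{r-1}r. \tag{8}$$

By (7), it does not depend on $\xi$.

**Lemma 2.** Along a good segment, every root at any $s<1$ extends to a continuous root on $[0,1]$. If $p(1)$ is regular, this gives a bijection $R(p(0))\to R(p(1))$. It carries each cut $T$ to a cut $T_1$, and $\Phi_T$ continues analytically to $\Phi_{T_1}$.

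*Proof.* Continue a root over a maximal subinterval of $[0,1)$ by the implicit function theorem. It is bounded, and it stays away from the poles of $f$ because $f(r)=-ur-v$. Its cluster set at an endpoint is therefore a connected set of roots, hence a single root. That root is simple unless the endpoint is $s=1$, so the branch extends to $[0,1]$. If $p(1)$ is regular, uniqueness of continuation gives the bijection.

Now divide $[0,1]$ into finitely many intervals, on each of which some line $\Re z=\xi$ contains no root. On such an interval the bijections preserve $R_\xi$. Cuts therefore remain cuts, and each of the finitely many factors in (8) is continued analytically. ∎

**Proposition 3.** Almost every $p_0\in\mathbb C^2$ is regular, is joined to almost every point by a good segment, and has the following properties for all distinct $a,b\in R(p_0)$.

(i) There is a chain of good segments from $p_0$ to a point $\hat p$ along which $a$ and $b$ converge to a double root $c\notin\mathcal Z$. Every other root converges to a simple root outside $\mathcal Z$. Near $(\hat p,0)$ we have $\{a,b\}=\{A\pm\sqrt B\}$ with $A,B$ holomorphic. At that point $A=c$, $B=0$, $\partial_vB\ne0$ and $\partial_\varepsilon B\ne0$.

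(ii) Let $T$ be a cut with $a\in T$ and $b\notin T$, and let $\Delta$ be a finite set of roots other than $a,b$. There is a loop at $p_0$ along which each germ in $\Delta$ returns to itself, while $\Phi_T$ continues to

$$\Phi_{(T\setminus\{a\})\cup\{b\}}=\Phi_T\,\frac{b(a-1)}{a(b-1)}. \tag{9}$$

We call such points $p_0$ *generic*.

*Proof.* **Step 1: one pair collides.** Note that $f''\not\equiv0$, by (3). Near a point $c$ with $f''(c)\ne0$, the curve $\Gamma$ is a graph $v=\gamma(u)$, with slope $-c$ at $\Gamma(c)$. Graphs arising from disjoint $c$-discs have different slopes wherever they meet, so they meet in a countable set. Use a countable base of such discs, and recall that $f''$ has countably many zeros. It follows that, for all but countably many $c$, the only multiple root at $\Gamma(c)$ is the double root $c$.

A given $z\in\mathcal Z$ is a root at $\Gamma(c)$ only if $f(z)-f(c)-f'(c)(z-c)=0$. This also holds for only countably many $c$.

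By Lemma 1 and Fubini's theorem, almost every $p_0$ is thus joined by good segments to almost every point, and to some $\hat p=\Gamma(c)$ with $c$ outside these countable sets. By Lemma 2 and Rouché's theorem, exactly two roots $a_0,b_0\in R(p_0)$ converge to $c$ along the latter segment.

Near $c$, Weierstrass preparation writes $j_p+\varepsilon\omega$ as $(z-A)^2-B$ times a unit. At $(\hat p,0)$ this gives $\partial_vB=-2/f''(c)$ and $\partial_\varepsilon B=-2\omega(c)/f''(c)$. So (i) holds for the pair $(a_0,b_0)$.

**Step 2: any pair can be moved to $(a_0,b_0)$.** Two distinct points $z_1,z_2$ that are not poles of $f$ are roots of $j_p$ for exactly one $p=\Pi(z_1,z_2)$. Let $\Omega$ be the set of pairs for which both roots are simple. It is obtained from $\mathbb C^2$ by successively removing proper analytic subsets, so it is connected. By the implicit function theorem, $\Pi:\Omega\to\mathbb C^2$ is locally biholomorphic.

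Join $(a,b)$ to $(a_0,b_0)$ by a chain of overlapping open sets $O_1,\dots,O_N\subset\Omega$, with $N\ge2$, each mapped biholomorphically onto a ball. Choose $p_k\in\Pi(O_k\cap O_{k+1})$ for $1\le k<N$.

For almost every choice, the closed polygon $p_0,p_1,\dots,p_{N-1},p_0$ has regular vertices and good sides. Its $k$-th side lifts to $O_k$, so the polygon carries $(a,b)$ to $(a_0,b_0)$. Appending the segment of Step 1 proves (i).

**Step 3: the exchange.** Transport $T$ and $\Delta$ along the chain in (i), and choose $\xi$ so that $j_{\hat p}$ has no root on $\Re z=\xi$. Near the end of the chain, (8) involves a fixed finite set of branches. Apart from $a$ and $b$, these branches and those of $\Delta$ are holomorphic on a neighbourhood $\mathcal N$ of $(\hat p,0)$. So is the symmetric expression $(a-1)(b-1)/(ab)$. Whichever side of the line contains $c$, we obtain

$$\Phi_T=\frac a{a-1}\,\Psi,\qquad\Psi\text{ holomorphic on }\mathcal N.$$

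Stop the chain inside $\mathcal N$, shortly before $\hat p$. Since $\partial_vB\ne0$, we can follow a small loop on which $B$ winds once around $0$. This exchanges $a$ and $b$, and fixes $\Psi$ and $\Delta$. Returning along the chain gives (9), by Lemma 2. ∎

### 3.3 The number of roots in a formula

We first check that there are enough roots to exchange.

**Lemma 3.** Let $\bar p$ be admissible and let $\xi$ be as in Proposition 1. Let $\mathcal O\subset\mathbb C^2$ be a ball about $\bar p$ throughout which no root lies on $\Re z=\xi$. At every generic $p_0\in\mathcal O$ there are $d_++1$ roots to the right of this line and $d_-+1$ to the left. This includes the case of infinite degree.

*Proof.* We treat the right side, as the left is analogous. If $d_+<\infty$, the roots on that side are locally uniformly bounded. Their number is then constant on $\mathcal O$, and Proposition 2 gives its value. It remains to show that a finite number $N$ of such roots at $p_0$ forces $J_+$ to be rational.

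By Lemma 2, the number is $N$ at almost every point of $\mathcal O$. By Rouché's theorem, it is at most $N$ at every point. The $N$ roots at $p_0$ persist under small changes of $v$, so no others can appear. Hence $|j_{p_0}|$ is bounded below on $\{\Re z\ge\xi,\ |z|\ge\Lambda\}$ for some $\Lambda$.

On that set, the function

$$z\Big(\frac{z^2}{j_{p_0}(z)}-\frac2{\sigma^2}\Big)$$

is holomorphic and $O(|z|^3)$. By (3) it is bounded on the boundary, so it is bounded by the Phragmén–Lindelöf principle. Thus $j_{p_0}$, and with it $J_+$, is $O(|z|^2)$ for large $z$ with $\Re z\ge\xi$. Since $J_+$ is bounded on $\Re z\le\xi$, it is rational. ∎

**Theorem 1.** Under Assumption 1, the threshold $q^\star$ has a formula with $k$ roots if and only if

$$k\ge1+\min(d_+,d_-).$$

*Proof.* Sufficiency follows from Proposition 2, because $1/K$ is entire in $p$. The finitely many roots used there are simple on a nonempty open set of admissible $p$, since their discriminant is analytic and is nonzero at regular points.

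Suppose that a formula holds with $k\le\min(d_+,d_-)$. It extends to a complex ball about an admissible point. Take a generic $p_0$ near the centre, so that $\Phi=\Phi_S$ with $S=R_\xi(p_0)$.

By Lemma 3, there are roots $a\in S$ and $b\notin S$ that the formula does not use. Apply Proposition 3(ii), with $\Delta$ the set of roots that it does use. The formula and $K$ return to themselves, so (9) gives $b(a-1)=a(b-1)$. This means $a=b$, a contradiction. ∎

The same exchange, with $\Delta=\{r_0\}$, shows that the formula $r_0/(K(r_0-1))$ holds on an open set only if $d_+=0$.

## 4 Comparative statics

We now vary one parameter at a time.

### 4.1 The discount rate, drifts, volatilities and intensities

**Theorem 2.** Under Assumption 1, fix all parameters except $(\mu_X,\rho)$, and suppose that $d_+=d_-=\infty$. For almost every admissible $(\mu_X,\rho)$, the following holds. If $y$ is any one of

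$$\rho,\quad\mu_X,\quad\mu_I,\quad\sigma_X,\quad\sigma_I,\quad\lambda_X,\quad\lambda_I,$$

then the function $y\mapsto q^\star$, obtained by varying $y$ alone, is not differentially algebraic on any interval of admissible values.

*Proof.* Increase $y$ by $\varepsilon$, or increase $y^2$ by $\varepsilon$ if $y$ is a volatility. This reparametrization does not affect differential algebraicity. It changes $j_p$ to $j_p+\varepsilon\omega$, where $\omega$ is, respectively,

$$-1,\qquad\theta z,\qquad1-z,\qquad\tfrac12\theta z(\theta z-1),\qquad\tfrac12z(z-1),$$

$$\mathbb E(1+U^X)^{\theta z}-1-m_X\theta z,\qquad\mathbb E(1+U^I)^{1-z}-1-m_I(1-z).$$

Each of these meets the conditions of Section 3.2.

The admissible $(p,\varepsilon)$ form a convex subset of $\mathbb R^3$ with nonempty interior. By (4), $q^\star$ extends holomorphically near each of its points. Put $L_k=\partial_\varepsilon^k\log q^\star$ and $\mathbf L=(L_1,\dots,L_N)$. We claim that

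$$P(\mathbf L)\not\equiv0\quad\text{for every }N\ge1\text{ and every nonzero polynomial }P. \tag{10}$$

Take a generic $p_0$ near an admissible point, and put $S=R_\xi(p_0)$. By Lemma 3, we can choose distinct roots $a_1,a_2,\ldots\in S$ and $b_1,b_2,\ldots\notin S$. Define

$$e_l=\partial_\varepsilon\log\frac{b_l(a_l-1)}{a_l(b_l-1)},\qquad\mathbf e_l=(e_l,\partial_\varepsilon e_l,\dots,\partial_\varepsilon^{N-1}e_l).$$

**Step 1: any $N$ of the $\mathbf e_l$ are linearly independent over the field of meromorphic germs.** After relabelling, it suffices to show that the Wronskian $\mathcal W_k$ of $e_1,\dots,e_k$ with respect to $\varepsilon$ is a nonzero germ for every $k$. We use induction, starting from $\mathcal W_0=1$.

Suppose that $\mathcal W_k\equiv0$. Continue this identity along the chain of Proposition 3(i) for the pair $(a_k,b_k)$. On a small polydisc about $(\hat p,0)$, the functions $e_1,\dots,e_{k-1}$ are holomorphic, while

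$$e_k=\pm\partial_\varepsilon\big(C\sqrt B\big).$$

Here $C$ is holomorphic and nonvanishing, because $C(\hat p,0)=-2/(c(c-1))$. Since $\partial_\varepsilon B\ne0$, we may choose the polydisc so that each $B(p,\cdot)$ has exactly one zero in it, and that zero is simple.

Fix a point of the chain inside the polydisc, other than $\hat p$, and let $p$ be near it. The analytic functions $e_1(p,\cdot),\dots,e_k(p,\cdot)$ have zero Wronskian, so they satisfy a nontrivial linear relation over $\mathbb C$. As $\varepsilon$ approaches the zero of $B(p,\cdot)$, only $e_k$ is unbounded. Its coefficient must therefore vanish.

For $k=1$ this is already a contradiction. For $k>1$ it gives $\mathcal W_{k-1}(p,\cdot)\equiv0$ for all these $p$. Continuing back to $p_0$ contradicts the induction hypothesis.

**Step 2: proof of (10).** Suppose that $P(\mathbf L)\equiv0$, where $P$ has degree $D\ge1$. The identity then holds for the germs at $p_0$. The contribution of $K$ to each $L_k$ is rational in $(p,\varepsilon)$, so loops do not change it. Repeated use of Proposition 3(ii) gives

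$$P\Big(\mathbf L+\sum_{l\in F}\mathbf e_l\Big)=0\qquad\text{for every finite set }F.$$

Let $\widetilde P$ be the symmetric $D$-linear form associated with the part of $P$ of degree $D$. For distinct indices $l_1,\dots,l_D$, polarization gives

$$D!\,\widetilde P(\mathbf e_{l_1},\dots,\mathbf e_{l_D})=\sum_{F\subset\{l_1,\dots,l_D\}}(-1)^{D-|F|}P\Big(\mathbf L+\sum_{l\in F}\mathbf e_l\Big)=0.$$

Let $l_1,\dots,l_D$ range over $D$ disjoint blocks of $N$ indices. By Step 1, each block supplies a basis. Hence $\widetilde P=0$, a contradiction.

**Step 3: fixing the parameters.** By (10), each $P(\mathbf L)$ is a nonzero real-analytic function, so its zero set is null. There are countably many polynomials with rational coefficients. By Fubini's theorem, for almost every $p$, none of the corresponding functions $P(\mathbf L(p,\cdot))$ vanishes on an interval.

Suppose that $q^\star(p,\cdot)$ satisfies an algebraic differential equation on an interval. Consider the field generated over $\mathbb Q$ by $\varepsilon$, the finitely many coefficients of the equation, and $q^\star$ with all its derivatives. It has finite transcendence degree over $\mathbb Q$, and it contains $L_1,L_2,\dots$. Some nonzero $P$ with rational coefficients therefore annihilates $\mathbf L(p,\cdot)$ on that interval. So $p$ lies in the exceptional null set. ∎

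The same proof gives an analogue, for Wiener–Hopf factors, of Hölder's theorem on the gamma function. Let $Z$ be the Lévy process with Laplace exponent $j+\delta$. Let $M$ be its supremum up to an independent exponential time of rate $\delta$.

**Corollary 1.** Under the hypotheses of Theorem 2, for almost every admissible $(\mu_X,\rho)$, the function $\zeta\mapsto\mathbb Ee^{\zeta M}$ on $(0,1)$ is not differentially algebraic.

*Proof.* By Section 6.1, $\log\mathbb Ee^{\zeta M}$ is the last expression in (4) with $w(z)=\log(z/(z-\zeta))$. Put $\zeta=1+\varepsilon$ and leave $j_p$ unperturbed. Then (7)–(9) hold along the same paths, with each factor $r/(r-1)$ replaced by $r/(r-\zeta)$. Now

$$e_l=\frac1{b_l-\zeta}-\frac1{a_l-\zeta}.$$

These functions of $\zeta$ have distinct poles, so their Wronskians are nonzero. Steps 2 and 3 apply with $\mathbb Ee^{\zeta M}$ in place of $q^\star$. ∎

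**Remark 2.** Take $\theta=1$, a constant cost and lognormal demand jumps with $\lambda_X>0$. Then $d_+=d_-=\infty$, and $\Phi=Kq^\star$ is the exercise boundary of the perpetual American call with unit strike in Merton's model with dividends. Since $K$ is elementary, the conclusion of Theorem 2 holds for that boundary.

### 4.2 The elasticity and the jump sizes

Theorem 2 leaves room for formulas involving functions, such as the gamma function, that are analytic but not differentially algebraic. For deterministic jumps, we now rule out every formula that is analytic in all the parameters on some open set.

**Theorem 3.** Suppose that $U^X\equiv m_X$ and $U^I\equiv m_I$, with $m_Xm_I>0$ and $\lambda_X,\lambda_I>0$. Let $y$ be one of $\theta,m_X,m_I$, and fix the other parameters. Put

$$\alpha=\theta\log(1+m_X),\qquad\beta=\log(1+m_I),\qquad\tilde\lambda_I=\lambda_I(1+m_I).$$

Consider an admissible value of $y$ at which $k\alpha=l\beta$, with $k,l$ coprime positive integers, and let $N=k+l$. Then $\log q^\star$ is of class $C^{2N}$ nearby, and its derivative of order $2N+1$ jumps there by

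$$\frac{(N-1)!}{k!\,l!}\,\lambda_X^k\tilde\lambda_I^{\,l}\Big(-\frac2{\sigma^2}\Big)^N\big|\partial_y(k\alpha-l\beta)\big|^{2N+1}\ne0. \tag{11}$$

Consequently, $y\mapsto q^\star$ is not $C^\infty$ on any admissible interval on which $m_Xm_I>0$.

*Proof.* Since $K$ is analytic in $y$, it suffices to study $\log\Phi$. Fix a $\xi$ for which (4) holds near the given value of $y$. Write $-j=H-J$, where

$$J(z)=\lambda_Xe^{\alpha z}+\tilde\lambda_Ie^{-\beta z},\qquad H(z)=-\tfrac{\sigma^2}2z^2-uz-v.$$

We have $H(0)>0$ and $H(\xi)>J(\xi)>0$, so the roots of $H$ satisfy $z_-<0<\xi<z_+$. On $\Re z=\xi$,

$$\Big|\frac JH\Big|\le\frac{J(\xi)}{H(\xi)+\sigma^2(\Im z)^2/2}<1.$$

Expanding $\log(1-J/H)$ in (4) to order $N$ gives

$$\log\Phi=w(z_+)+\sum_{\substack{k',l'\ge0\\1\le k'+l'\le N}}\frac{(k'+l'-1)!}{k'!\,l'!}\lambda_X^{k'}\tilde\lambda_I^{\,l'}\,G_{k'+l'}(k'\alpha-l'\beta)+\mathcal R, \tag{12}$$

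where

$$G_m(x)=\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{e^{xz}\,dz}{z(z-1)H(z)^m},\qquad\mathcal R=\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{\varphi(J/H)}{z(z-1)}\,dz,\qquad\varphi(t)=\sum_{m>N}\frac{t^m}m.$$

On the line, $\partial_y^m(J/H)=O(|z|^{m-2})$, locally uniformly in $y$. As $\varphi$ vanishes to order $N+1$ at zero, the chain rule gives $\partial_y^m\varphi(J/H)=O(|z|^{m-2N-2})$. Hence $\mathcal R$ is of class $C^{2N+2}$.

For $x\ge0$, $G_m(x)$ equals the sum $G_m^+(x)$ of the residues at $0$, $1$ and $z_-$. For $x\le0$, it equals $G_m^-(x)$, the negative of the residue at $z_+$. Both $G_m^\pm$ are analytic in $(x,y)$. Their difference is the sum of all the residues, and expansion at infinity gives

$$G_m^+(x)-G_m^-(x)=\Big(-\frac2{\sigma^2}\Big)^m\frac{x^{2m+1}}{(2m+1)!}+O(x^{2m+2}).$$

Because $k$ and $l$ are coprime, $(k,l)$ is the only pair in (12) whose argument vanishes at the given point. All other terms of the sum are analytic there. The argument $k\alpha-l\beta$ has nonzero derivative in $y$, and (11) follows.

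Finally, $\alpha/\beta$ is positive, continuous and strictly monotone in $y$. It is therefore rational on a dense set. ∎

For example, when $m_X=m_I\neq 0$, the fifth derivative of the threshold in $\theta$ jumps at $\theta=1$, provided that this value is admissible.

## 5 Conclusion

The results classify the model of [16] with deterministic jumps and positive intensities.

| Shocks | Threshold |
|---|---|
| $m_X<0<m_I$ | Formula (5), with the positive root |
| $m_I<0<m_X$ | Formula (6), with the negative root |
| $m_Xm_I>0$ | No formula with finitely many roots; not differentially algebraic, in the sense of Theorem 2; nowhere analytic in $\theta$, $m_X$ or $m_I$ |

More generally, among jump laws with meromorphic transforms, the rational case of [12] and its mirror image are the only ones solvable with finitely many roots. In all cases the integral (4) remains available for computation.

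We have not shown that the exceptional null set in Theorem 2 is empty. Our proofs also do not cover transforms with branch points, or models without a diffusion part.

## 6 Proofs

### 6.1 Proof of Proposition 1

Change measure with the density process $e^{-\mu_It}I_t/i$, and take all expectations below under the new measure. Then $Z_t=\log(Q_t/Q_0)$ is a Lévy process with Laplace exponent $j+\delta$, and (2) becomes

$$V=i\sup_\tau\mathbb E\big[e^{-\delta\tau}(KQ_0e^{Z_\tau}-1);\ \tau<\infty\big].$$

We use two published facts about the supremum $M$ of $Z$ up to an independent exponential time of rate $\delta$.

First, suppose that $\mathbb Ee^{Z_1}<e^\delta$, which here means $h>0$. Then $\Phi:=\mathbb Ee^M$ is finite, and the first time that $KQ_0e^{Z_t}\ge\Phi$ is optimal for the payoff $(KQ_0e^{Z_t}-1)^+$ [14, Theorem 1]. The payoff is nonnegative at that time, so the positive part may be dropped.

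Second, $M$ is infinitely divisible, with zero drift and Lévy measure $\int_0^\infty t^{-1}e^{-\delta t}\mathbb P(Z_t\in dx)\,dt$ on $(0,\infty)$ [19, Section 45]. Hence, for $0<\zeta\le1$,

$$\log\mathbb Ee^{\zeta M}=\int_0^\infty t^{-1}e^{-\delta t}\,\mathbb E(e^{\zeta Z_t}-1)^+\,dt.$$

By residues,

$$(e^{\zeta x}-1)^+=\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{\zeta e^{zx}}{z(z-\zeta)}\,dz.$$

This integral vanishes at $x=0$, so

$$e^{-\delta t}\,\mathbb E(e^{\zeta Z_t}-1)^+=\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{\zeta\,(e^{tj(z)}-e^{-t})}{z(z-\zeta)}\,dz.$$

On the line, $\Re j\le j(\xi)<0$. Thus $|e^{tj}-e^{-t}|\le\min(t|j+1|,\,2e^{-ct})$ for some $c>0$. The integral of this bound against $dt/t$ is $O(\log(2+|z|))$, so Fubini's theorem applies. Frullani's formula now gives

$$\log\mathbb Ee^{\zeta M}=-\frac1{2\pi\mathrm i}\int_{(\xi)}\frac{\zeta\log(-j(z))}{z(z-\zeta)}\,dz=-\frac1{2\pi\mathrm i}\int_{(\xi)}\log\Big(\frac z{z-\zeta}\Big)\frac{j'(z)}{j(z)}\,dz,$$

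where the last step is an integration by parts. Taking $\zeta=1$ proves (4). ∎

### 6.2 Proof of Lemma 1

For a segment $p(s)$ and an integer $\Lambda\ge3$, put

$$\mathcal E_\Lambda=\int_0^1\sum_r\frac{|dr/ds|^2}{|r|^2\log^2|r|}\,ds,$$

where the sum runs over the simple roots of $j_{p(s)}$ with $|r|>\Lambda$. Consider the conditions:

(a) $p(s)$ is regular for $s<1$;

(b) $\mathcal E_\Lambda<\infty$ for some $\Lambda$.

Together they imply that the segment is good. Indeed, for every continuous root $r$, the function $\log\log\max(|r|,\Lambda)$ then has bounded variation, by the Cauchy–Schwarz inequality.

The non-regular set is $\sigma$-compact, and $\mathcal E_\Lambda$ is lower semicontinuous in the endpoints. So (a) and (b) define Borel sets of pairs of endpoints. We show that both hold almost everywhere in the setting of part (ii). Part (i) then follows by taking $\gamma$ constant and applying Fubini's theorem.

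For (a), fix the final point. The initial points that violate (a) lie in the real cone over the non-regular set with vertex at the final point. This cone is a countable union of smooth images of three-dimensional real manifolds, so it is null in $\mathbb C^2$.

For (b), fix $p=(u,v)$ and $u'\in O$ with $\ell=u'-u\ne0$. For $t$ in a small interval about $0$, consider the segments

$$u(s,t)=u+\ell(s+\mathrm it),\qquad v(s,t)=(1-s)v+s\,\gamma(u'+\mathrm i\ell t).$$

Let $C$ be a Lipschitz constant of $v(s,t)$, and take $\Lambda\ge\max(3,4C/|\ell|)$. Let $\Sigma$ be the set of triples $(s,t,z)$ such that $0<s<1$, $|z|>\Lambda$, and $z$ is a simple root of

$$f(z)+u(s,t)z+v(s,t)=0. \tag{13}$$

This is a surface with local coordinates $(s,t)$.

The projection of $\Sigma$ to the $z$-plane is injective. To see this, suppose that two points of $\Sigma$ share the same $z$, and let $d$ be the distance between their $(s,t)$ coordinates. Subtracting the two equations (13) gives $|z||\ell|d\le Cd$, so $d=0$.

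Differentiating (13) gives

$$z_s=-\frac{\ell z}{j'(z)}(1+\epsilon_1),\qquad z_t=-\frac{\ell z}{j'(z)}(\mathrm i+\epsilon_2),\qquad|\epsilon_1|,|\epsilon_2|\le\tfrac14.$$

The Jacobian of the projection therefore satisfies

$$\Im(\bar z_sz_t)\ge\frac7{16}\Big|\frac{\ell z}{j'(z)}\Big|^2\ge\frac14|z_s|^2.$$

By injectivity and a change of variables,

$$\int\mathcal E_\Lambda(t)\,dt=\int_\Sigma\frac{|z_s|^2}{|z|^2\log^2|z|}\,ds\,dt\le4\int_{|z|>3}\frac{d\,\mathrm{Area}(z)}{|z|^2\log^2|z|}<\infty.$$

Thus (b) holds for almost every $t$. For fixed $v$ and $\ell$, the set of $u$ that violate (b) therefore meets every line of direction $\mathrm i\ell$ in a null set. Fubini's theorem completes the proof. ∎

## References

[1] S. Boyarchenko and S. Levendorskiĭ. Perpetual American options under Lévy processes. *SIAM Journal on Control and Optimization*, 40:1663–1696, 2002.

[2] A. Dixit and R. Pindyck. *Investment Under Uncertainty*. Princeton University Press, 1994.

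[3] T. Dreyfus, C. Hardouin, J. Roques, and M. F. Singer. On the nature of the generating series of walks in the quarter plane. *Inventiones Mathematicae*, 213:139–203, 2018.

[4] J. Fajardo and E. Mordecki. Pricing derivatives on two-dimensional Lévy processes. *International Journal of Theoretical and Applied Finance*, 9:185–197, 2006.

[5] S. Fischer and S. Christensen. Note on the (non-)smoothness of discrete time value functions. arXiv:1911.05414, 2019.

[6] S. Franceschi. How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey. arXiv:2606.06187, 2026.

[7] S. Gerhold. Can there be an explicit formula for implied volatility? *Applied Mathematics E-Notes*, 13:17–24, 2013.

[8] J. Harris. The genus of space curves. *Mathematische Annalen*, 249:191–204, 1980.

[9] A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

[10] A. Kuznetsov, A. E. Kyprianou, and J. C. Pardo. Meromorphic Lévy processes and their fluctuation identities. *Annals of Applied Probability*, 22:1101–1135, 2012.

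[11] A. Kuznetsov and X. Peng. On the Wiener–Hopf factorization for Lévy processes with bounded positive jumps. *Stochastic Processes and their Applications*, 122:2610–2638, 2012.

[12] A. L. Lewis and E. Mordecki. Wiener–Hopf factorization for Lévy processes having positive jumps with rational transforms. *Journal of Applied Probability*, 45:118–134, 2008.

[13] R. C. Merton. Option pricing when underlying stock returns are discontinuous. *Journal of Financial Economics*, 3:125–144, 1976.

[14] E. Mordecki. Optimal stopping and perpetual options for Lévy processes. *Finance and Stochastics*, 6:473–493, 2002.

[15] R. Nevanlinna. *Analytic Functions*. Springer, 1970.

[16] C. Nunes and R. Pimentel. Analytical solution to an investment problem under uncertainties with shocks. arXiv:1509.04135, 2015.

[17] C. Nunes, R. Pimentel, and A. Prior. The solution to a differential–difference equation arising in optimal stopping of a jump–diffusion process. *REVSTAT*, 20:85–100, 2022.

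[18] L. A. Rubel. A survey of transcendentally transcendental functions. *American Mathematical Monthly*, 96:777–788, 1989.

[19] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
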